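# Universal perception dynamics in drunk games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a drunk game each player perceives one of two payoff matrices, with a probability that evolves with experience. Simulations suggest that initial differences in perception produce behavior that population averages cannot predict. We prove that this behavior can be essentially arbitrary. We work with an infinite well-mixed population whose level of cooperation follows the replicator equation for the mean perception and drives every individual perception.

We first couple a harmony game and a prisoner's dilemma with equal fear–greed ratios. We add to the standard perception rule a Baire-generic smooth term, supported near full intoxication and as small as desired. This single game, played by identical individuals, approximates every smooth flow on every closed manifold. The flow is selected by the initial perceptions of an arbitrarily small minority. It appears, slowed down, on an attractor and is visible in the peaks of cooperation.

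We then take any pair of games and let increasing response functions vary between individuals. Either no population has an interior attractor without fixed points, or every such flow is approximated at large enough sensitivity $\kappa$. The second case occurs exactly when the mean-field game has a linearly stable interior fixed point for some threshold. Differences of order $\kappa^{-1/2}$ suffice, and this order is sharp for a harmony game coupled to a prisoner's dilemma.

## I. Introduction

Evolutionary game theory usually describes a population by a few averages. This is useful if populations with nearly the same averages have similar futures. When players carry internal states that record their experience, it is unclear how far that premise can be trusted.

Antonioni, Martinez-Vaquero, Mathis, Peel and Stella [1] gave this question a concrete form. In their *drunk games*, a player perceives one of two games with a probability $\alpha$ that changes according to an *$\alpha$-function*. They analyzed the planar mean-field equations and studied individual perceptions by simulation. They found that initial differences between otherwise identical players have effects that the mean field misses, and they proposed studying $\alpha$-functions that vary between players. This leaves open how much can be hidden behind the averages, and in which games.

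The mean-field equations are also those of the environmental feedback model of Weitz et al. [2], which has no limit cycles [3]. Oscillations and multistability arise when one adds mutation, resource dynamics, local patches or networks [3–6]. For players with fixed payoff types, best-response dynamics can be aggregated [7], whereas many other dynamics cannot [8].

Arbitrary dynamics are known to occur in competition models [9,10], replicator equations [11] and neural networks [12,13]. Those constructions design a new table of interactions for each desired behavior. A drunk game has no such table. There are two strategies, and everyone is coupled through one number, the fraction of cooperators.

Here we show that one drunk game can nevertheless approximate all smooth flows on closed manifolds. The payoffs are fixed at the Hopf bifurcation found in Ref. [1]. All players use the same $\alpha$-function, a fixed and arbitrarily small modification of the standard one. Only the initial distribution of perceptions depends on the flow. We also determine which pairs of games become universal when increasing response functions vary between players.

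Several ingredients have precedents. Fast auxiliary units are used to synthesize vector fields in Refs. [12,13], and Baire arguments produce single universal maps in Refs. [14,15]. Different nonlinear responses to a shared cycle underlie the coexistence mechanism of Armstrong and McGehee [16]. Hoppensteadt and Izhikevich [17] obtained effective connections between globally coupled oscillators from an external signal. Our new ingredient is an exact transport equation, which shows that the population's own cycle of cooperation can carry independently prescribed couplings between any number of small groups.

In the following, we define the model (Sec. II) and state the results, first for the Drunk Prisoner and then for any pair of games (Sec. III). We derive the slow dynamics of perceptions (Sec. IV), and apply it to initial heterogeneity (Sec. V) and to heterogeneous $\alpha$-functions (Sec. VI). We close with the scope of the results (Sec. VII).

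## II. Drunk games with individual perceptions

### A. The model

Let $G_1$ (sober) and $G_2$ (intoxicated) be symmetric two-strategy games with the usual payoffs $R_k,S_k,T_k,P_k$. Their *fear* and *greed* are $\mathcal F_k=P_k-S_k$ and $\mathcal G_k=T_k-R_k$. When a fraction $x$ cooperates, the incentive to defect in $G_k$ is $h_k(x)=(1-x)\mathcal F_k+x\mathcal G_k$.

A *population* consists of classes $i=0,\dots,n$ with sizes $w_i>0$ that sum to one. Members of class $i$ perceive $G_2$ with probability $\alpha_i$, and

$$
\dot x=-x(1-x)\big[(1-\bar\alpha)h_1(x)+\bar\alpha h_2(x)\big],\qquad
\dot\alpha_i=f_i(x,\alpha_i),\qquad \bar\alpha=\sum_i w_i\alpha_i. \tag{1}
$$

With one class this is the mean-field model of Ref. [1]. The first equation is exact under imitation of success [18], where a player copies a random partner at a rate equal to a constant plus the partner's perceived payoff. This rate does not depend on the imitator's class, so classes that start with the same fraction of cooperators continue to share it. The simulations of Ref. [1] use pairwise payoff comparison instead, which we do not treat.

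Define the interval $J$, which may be empty, and the number $\Delta$ by

$$
J=\{x\in(0,1):h_1(x)<0<h_2(x)\},\qquad \Delta=\mathcal F_2\mathcal G_1-\mathcal F_1\mathcal G_2 .
$$

On $J$ put $m=x(1-x)(h_2-h_1)>0$ and $A=h_1/(h_1-h_2)\in(0,1)$. Then

$$
\dot x=m(x)\,[A(x)-\bar\alpha],\qquad A'=-\frac{\Delta}{(h_2-h_1)^2}. \tag{2}
$$

The *standard* $\alpha$-function is $\kappa\alpha(1-\alpha)(x-\mu)$, with sensitivity $\kappa>0$ and threshold $\mu\in(0,1)$. The trace and determinant of the Jacobian show that its mean-field game has a linearly stable interior fixed point exactly when $\mu\in J$ and $\Delta>0$. For $\mu\in J$ we write $a=A(\mu)$.

### B. Cycles that imitate a flow

A *target* $(M,V,\varphi)$ consists of a closed smooth manifold $M$, a smooth vector field $V$ on it, and a smooth observable $\varphi:M\to\mathbb R$. We compare it with the return map $\mathcal P$ of Eq. (1) on the section $\{x=\mu,\ \dot x<0\}$.

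An invariant manifold of a map is *$r$-normally attracting* if its tangent bundle has a continuous invariant complement with the following property. For some iterate, at every point, the norm of the derivative on the complement is less than one and less than the $r$th power of the smallest tangential stretching factor.

**Definition.** Let $r\ge1$ and $\delta>0$. A population *$(r,\delta)$-realizes* a target in $x$ if there are a $C^r$ embedding $e$ of $M$ onto an $r$-normally attracting invariant manifold of $\mathcal P$, and an integer $N\ge1$, such that:

(i) for $0\le k\le N$, the map $e^{-1}\mathcal P^k e$ is at $C^r$ distance less than $\delta$ from the time-$k/N$ map of $V$;

(ii) for every $\xi\in M$, the maximum of $x$ during the cycle that starts at $e(\xi)$ differs from $\varphi(\xi)$ by less than $\delta$.

Realization in $\bar\alpha$ is defined in the same way. The orbits through $e(M)$ form an *attractor*, by which we mean a compact asymptotically stable invariant set.

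## III. Universal drunk games

### A. The Drunk Prisoner

The Drunk Prisoner couples a harmony game $G_1$ to a prisoner's dilemma $G_2$, so that $h_1<0<h_2$ on $[0,1]$. Suppose that the two fear–greed ratios agree, that is, $\Delta=0$. This holds whenever fear equals greed in each game. It also holds at the Hopf point of Ref. [1], where $R_k=1$, $P_k=0$, $S_1=T_1=1/2$, $S_2=-1$ and $T_2=2$.

Fix any $\kappa>0$ and $\mu\in(0,1)$. The interior mean-field orbits of the standard $\alpha$-function are cycles around $(\mu,a)$. Fix $\alpha_*\in(a,1)$, and let $\mathcal D$ be the union of the nonconstant cycles along which $\alpha<\alpha_*$. Their peaks of cooperation fill an interval $(\mu,x_*)$, and $x_*\to1$ as $\alpha_*\to1$.

Let $\mathcal X$ be the space of smooth functions $g(x,\alpha)$ on $[0,1]^2$ that vanish for $\alpha\le\alpha_*$ and vanish to infinite order at $\alpha=1$. It is a complete metrizable space in the $C^\infty$ topology. Put

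$$
f_g(x,\alpha)=\kappa\alpha(1-\alpha)\,[x-\mu+g(x,\alpha)]. \tag{3}
$$

A homogeneous population that starts in $\mathcal D$ never notices $g$ and repeats its cycle forever.

**Theorem 1.** *For the Drunk Prisoner with $\Delta=0$, there is a residual, hence dense, set of $g\in\mathcal X$ with the following property. Let every individual use $f_g$. Choose any target with $\varphi(M)\subset(\mu,x_*)$, any $r\ge1$ and $\delta>0$, and any initial state $(x(0),\alpha_0(0))\in\mathcal D$. Then there are class sizes with $w_0>1-\delta$ for which the population $(r,\delta)$-realizes the target in $x$. The solution converges to the corresponding attractor for a nonempty open set of initial perceptions $(\alpha_1(0),\dots,\alpha_n(0))$.*

The function $g$ is chosen before the target, and the classes are simply groups that start with the same perception. Thus, in one game, an arbitrarily small minority can produce each of the following.

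1. *Any number of coexisting stable limit cycles.* Take $M$ finite.
2. *Peaks of cooperation that trace any continuous profile with values in $(\mu,x_*)$*, to any accuracy, over a finite interval of rescaled time. Take $M$ to be a circle.
3. *Chaos with any number of positive Lyapunov exponents.* Take the suspension of a hyperbolic toral automorphism. By (i), $\mathcal P^N$ inherits its expanding cone field.

Some modification of the standard rule is necessary. For $g=0$ every interior solution of every population is periodic or stationary (Sec. IV A).

### B. Arbitrary pairs of games

We next keep the product form used in Ref. [1] and let the response to cooperation vary. A population is *admissible* if

$$
f_i(x,\alpha)=\kappa\alpha(1-\alpha)q_i(x),\qquad q_i\ \text{smooth and increasing}. \tag{4}
$$

**Theorem 2.** *Let $G_1$ and $G_2$ be any two games.*

*(a) If $J=\emptyset$ or $\Delta\le0$, no admissible population has an attractor without fixed points in the open cube $(0,1)^{n+2}$.*

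*(b) Suppose that $\mu\in J$ and $\Delta>0$. For every target with $\varphi(M)\subset(a,1)$, every $r\ge1$ and every $\delta>0$, there are $C$ and $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, some admissible population $(r,\delta)$-realizes the target in $\bar\alpha$. It satisfies*

$$
\sum_iw_iq_i(x)=x-\mu,\qquad q_i(\mu)=0,\qquad |q_i'-1|\le C\kappa^{-1/2},
$$

*and any two perceptions differ by less than $\delta$ on the attractor.*

*(c) Suppose that $h_1<0<h_2$ on $[0,1]$, $\Delta>0$ and $\mu\in(0,1)$. There is $c_0>0$, depending only on the payoffs and $\mu$, with the following property. If $\kappa\ge1$, $q_i(\mu)=0$ and $|q_i'-1|\le c_0\kappa^{-1/2}$ for all $i$, then $(x,\bar\alpha)\to(\mu,a)$ along every interior solution.*

The condition under which the mean field predicts rest at an interior point is therefore exactly the condition under which admissible populations are universal.

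## IV. Slow dynamics of perceptions

### A. Averaging over a cycle

Write $\alpha_i=\sigma(z_i)$, where $\sigma(z)=1/(1+e^{-z})$, and let $\hat p(x)=\int_\mu^x ds/m(s)$. We will reduce Theorems 1 and 2(b) to

$$
\dot p=a-\sum_iw_i\sigma(z_i)-\varepsilon\Gamma(p),\qquad \dot z_i=Q(p)+\varepsilon g_i(p,z_i), \tag{5}
$$

with $g_0=0$, $w_1=\dots=w_n=\eta$ and $w_0=1-n\eta$. The functions $Q$ and $\Gamma$ vanish at $p=0$ and may depend smoothly on $\varepsilon$. At $\varepsilon=0$ we require $Q'>0$ on $\mathbb R$.

Let $K(p)=\int_0^pQ$, and define $W$ by $W'=\sigma-a$ and $\min W=0$. Introduce the majority state, the offsets and the energy:

$$
u=z_0,\qquad \theta_i=z_i-u,\qquad H=K(p)+\sum_iw_iW(z_i).
$$

Below, $j$ runs over $1,\dots,n$. Differentiation gives

$$
\dot\theta_i=\varepsilon g_i,\qquad \dot H=\varepsilon\Big[\eta\sum_jW'(z_j)g_j-Q\Gamma\Big].
$$

At $\varepsilon=0$ these quantities are conserved. The pair $(p,u)$ then moves on the curve $K(p)+U(u)=H$, where

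$$
U(u)=W(u)+\eta\sum_j[W(u+\theta_j)-W(u)].
$$

Both $K$ and $U$ are strictly convex and proper, so this is a closed curve or a point. The same holds for arbitrary class sizes.

Restrict $(\theta,H)$ to a compact box with $\theta_j>0$ and $H\in I=[H_0,H_1]$, where $H_0>0$. For small $\eta$ these are coordinates on the transversal section $\{p=0,\ \dot p<0\}$. Smooth dependence on parameters gives

$$
\mathcal P=\mathrm{id}+\varepsilon X+O(\varepsilon^2) \tag{6}
$$

in every $C^r$ norm. The *averaged field* $X$ is

$$
\theta_i'=\oint g_i(p,u+\theta_i)\,dt,\qquad
H'=\oint\Big[\eta\sum_jW'(u+\theta_j)g_j(p,u+\theta_j)-Q\Gamma\Big]dt, \tag{7}
$$

with everything evaluated at $\varepsilon=0$.

For a smooth function $F(p,u)$, let $\langle F\rangle(H)$ denote $\oint F\,dt$ at $\eta=0$. The coarea formula reads $\oint F\,dt=\partial_H\iint_{K+U\le H}F\,dp\,du$, and so

$$
\oint F\,dt=\langle F\rangle-\eta\sum_j\partial_H\big\langle F\,[W(u+\theta_j)-W(u)]\big\rangle+O(\eta^2) \tag{8}
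$$

in every $C^r$ norm. The divergence theorem gives

$$
\langle FW'(u)\rangle=\iint_{K+W\le H}\partial_uF\,dp\,du,\qquad
\langle FQ\rangle=\iint_{K+W\le H}\partial_pF\,dp\,du. \tag{9}
$$

In particular, the energy loss $B(H)=\langle Q\Gamma\rangle$ satisfies $B'=\langle\Gamma'\rangle$.

### B. What one cycle can transmit

A small class deforms the common cycle by an amount of order $\eta$. We look for responses that average to zero on all the undeformed cycles but detect the deformation. Let $\mathcal C$ be the space of smooth functions of $p$ with compact support in $(0,\infty)$.

**Lemma 1.** *If $N$ is smooth on $[0,H_1]$ and vanishes near $0$, there is $\gamma\in\mathcal C$ with $\langle\gamma\rangle=N$ on $[0,H_1]$.*

*Proof.* Define $\tilde\gamma$ by $\tilde\gamma(K(p))=\gamma(p)/Q(p)$ for $p>0$. Let $\omega(s)$ be the derivative of the length of $\{W\le s\}$. Then $\langle\gamma\rangle=\omega*\tilde\gamma$, with convolution on the half-line. Since the minimum of $W$ is nondegenerate, $\omega(s)=s^{-1/2}\tilde\omega(s)$, where $\tilde\omega$ is smooth on $[0,\infty)$ and $\tilde\omega(0)>0$.

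We use the classical reduction of Abel's equation. Put $\mathcal A(s)=s^{-1/2}$. The function

$$
\omega_1(s)=(\mathcal A*\omega)(s)=\int_0^1\frac{\tilde\omega(st)}{\sqrt{t(1-t)}}\,dt
$$

is smooth, with $\omega_1(0)>0$. Hence the Volterra equation of the second kind

$$
\omega_1(0)\tilde\gamma+\omega_1'*\tilde\gamma=\mathcal A*N'
$$

has a smooth solution on $[0,H_1]$ that vanishes near $0$. Integrating gives $\mathcal A*(\omega*\tilde\gamma-N)=0$. Since $\mathcal A*\mathcal A=\pi$, it follows that $\omega*\tilde\gamma=N$. Finally, extend $\tilde\gamma$ beyond $H_1$ with compact support. ∎

The function

$$
c(\theta)=a\theta+\log(1-e^{-\theta})
$$

is an increasing analytic diffeomorphism from $(0,\infty)$ onto $\mathbb R$.

**Lemma 2.** *Consider the smooth functions $\Phi$ on $\mathbb R$ for which some $\gamma\in\mathcal C$ satisfies*

$$
\langle\gamma\rangle=0,\qquad \langle\gamma\,W'(u+\theta)\rangle=\Phi\big(H-c(\theta)\big)\qquad(H\in I,\ \theta>0). \tag{10}
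$$

*Their restrictions are dense in $C^r(Z)$, for every compact interval $Z$ and every $r$.*

*Proof.* Take any $N\in C_c^\infty(0,H_0)$ and obtain $\gamma$ from Lemma 1. Put $L(\theta,H)=\langle\gamma\,\sigma(u+\theta)\rangle$. Both $L$ and $N$ vanish for small $H$, and we extend them by zero to $H\le0$. By Eq. (9),

$$
\langle\gamma\,\sigma(u)\rangle=aN,\qquad
\partial_\theta L=\partial_H\big\langle\gamma\,\sigma(u+\theta)[\sigma(u)-a]\big\rangle .
$$

The logistic function obeys $(e^\theta-1)\sigma(u)\sigma(u+\theta)=e^\theta\sigma(u)-\sigma(u+\theta)$. Substitution gives, for $H\le H_1$, the transport equation

$$
\partial_\theta L+c'(\theta)\,\partial_HL=\frac{ae^\theta}{e^\theta-1}\,N'(H). \tag{11}
$$

Define $E$ on $\mathbb R$ by $E(c(\theta))=ae^\theta/(ae^\theta+1-a)$. It is analytic and increases from $a$ to $1$. The right side of Eq. (11) equals $c'(\theta)E(c(\theta))N'(H)$.

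As $\theta\to0$, each characteristic $H-c(\theta)=\zeta$ enters $H<0$, where $L=0$. Integrating along it, we find for $H\in I$ that

$$
L=\int_{-\infty}^HE(s-\zeta)N'(s)\,ds=-\int_{\mathbb R}E'(s-\zeta)N(s)\,ds=:\Phi(\zeta).
$$

Since $N=0$ on $I$, this proves Eq. (10).

Suppose that a continuous linear functional on $C^r(Z)$ annihilates all these $\Phi$. It defines a compactly supported distribution $\mathcal T$ with $\mathcal T*E'=0$ on $(0,H_0)$. By analyticity, $\mathcal T*E'=0$ on $\mathbb R$. Hence $(\mathcal T*\chi)*E'=0$ for every test function $\chi$.

Now $E'$ is integrable, with integral $1-a\ne0$. The Fourier transform of $\mathcal T*\chi$ therefore vanishes near the origin. It is entire, so it vanishes identically. Thus $\mathcal T=0$, and the Hahn–Banach theorem gives density. ∎

**Proposition 3.** *Choose any smooth functions $\nu_i,\Phi_i$, real numbers $b_i$ and positive numbers $\Theta_j$. On the box, the field*

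$$
\begin{aligned}
\theta_i'&=\nu_i(H)+b_i\theta_i-\sum_j\int_{\Theta_j}^{\theta_j}\Phi_i'\big(H-c(s)\big)\,ds,\\
H'&=\sum_j\Phi_j\big(H-c(\theta_j)\big)-B(H)
\end{aligned} \tag{12}
$$

*is approximated in any $C^r$ norm by averaged fields with $\eta$ arbitrarily small. The $g_i$ can be taken affine in $z$ with coefficients in $\mathcal C$, and independent of $z$ if all $b_i=0$.*

*Proof.* Equation (12) involves $\Phi_i$ only on a compact interval. By Lemma 2 we may assume that $\Phi_i$ satisfies Eq. (10) with some $\gamma_i$. Set

$$
g_i(p,z)=\eta^{-1}\gamma_i(p)+\beta_i(p)+z\tilde\beta_i(p),\qquad \beta_i,\tilde\beta_i\in\mathcal C,
$$

and let $\eta\to0$ in Eq. (7). The $H$ component converges to that of Eq. (12). Because $\langle\gamma_i\rangle=0$, Eq. (8) shows that $\theta_i'$ converges to

$$
\langle\beta_i\rangle+\langle u\tilde\beta_i\rangle+\langle\tilde\beta_i\rangle\theta_i-\sum_j\partial_H\big\langle\gamma_i\,[W(u+\theta_j)-W(u)]\big\rangle .
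$$

By Eq. (10), the $j$th summand equals the $j$th integral in Eq. (12) plus a smooth function of $H$. Use Lemma 1 to choose $\tilde\beta_i$ with $\langle\tilde\beta_i\rangle=b_i$ on $I$, taking $\tilde\beta_i=0$ if $b_i=0$. Use it again to choose $\beta_i$ so that the terms depending only on $H$ add up to $\nu_i$. ∎

### C. From slow equations to attractors

We use two standard persistence results.

**(P1)** [19, Theorem 4.1]. If a $C^r$ diffeomorphism or flow has an $r$-normally attracting closed manifold, every $C^r$-close system has one that is $C^r$-close to it. The new manifold attracts a fixed neighborhood and is its maximal invariant set. Consequently, a compact subset of the original basin remains in the basin under small perturbations.

**(P2)** [20, Theorem 9.1]. Consider a smooth system

$$
Y_\rho:\qquad y'=\rho F(y,\mathbf v),\qquad \mathbf v'=G(y,\mathbf v). \tag{13}
$$

Suppose that $G$ vanishes on a smooth graph $\mathbf v=\mathbf v^*(y)$ over a compact box, along which all eigenvalues of $\partial_{\mathbf v}G$ have negative real part. For each finite $r$ and small $\rho>0$ there is a locally invariant graph, which tends to $\mathbf v^*$ in $C^r$ as $\rho\to0$. A fixed neighborhood is filled by an invariant family of stable fibers, which depend continuously on $\rho$ and contract at a rate independent of $\rho$.

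We call $F(y,\mathbf v^*(y))$ the *reduced field*.

Given a target, let $\iota$ embed $M$ in the interior of a box $\Omega\subset\mathbb R^d$. Extend $\iota_*V$ to a smooth field $\tilde V$ on $\Omega$ for which $\iota(M)$ is $r$-normally attracting. To do so, lift $V$ to a tubular neighborhood with a metric connection and add a strong linear contraction of the normal fibers.

In the next lemma, each offset is rescaled affinely. The vector $y$ consists of $d$ of the offsets, and $\mathbf v$ consists of the others together with $H$.

**Lemma 4.** *Fix $r$ and $\delta$. Let $Y_\rho$ satisfy the hypotheses of (P2), with reduced field sufficiently $C^{r+1}$-close to $\tilde V$. Choose $\rho$ small, then an averaged field $X$ sufficiently $C^{r+1}$-close to $Y_\rho$. For all small $\varepsilon>0$:*

1. *The map $\mathcal P$ has an $r$-normally attracting manifold $e(M)$ that satisfies (i).*
2. *Each $e(\xi)$ lies within $\delta$ of a point $(y,\mathbf v^*(y))$ with $|y-\iota(\xi)|<\delta$.*
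3. *The basin contains any preassigned compact set whose $Y_0$-orbits stay in the interior of the box and converge to points $(\iota(\xi),\mathbf v^*(\iota(\xi)))$.*

*Proof.* On the invariant graph given by (P2), $Y_\rho$ is $\rho$ times a field close to $\tilde V$. By (P1) it has an $r$-normally attracting manifold near $\iota(M)$ within the graph. Rates along the graph are $O(\rho)$, while the fibers contract at a fixed rate. The manifold is therefore $r$-normally attracting in the whole space. On it, the time-$t/\rho$ map of $Y_\rho$ is $C^r$-close to the time-$t$ map of $V$ for $0\le t\le1$.

Within a time independent of $\rho$, orbits from the preassigned set reach fibers based near $\iota(M)$. They therefore lie in the basin. Fix $\rho$. By (P1), all these properties pass to $X$.

By Eq. (6) and the convergence of Euler's method, applied also to the variational equations, $\mathcal P^k$ approaches the time-$k\varepsilon$ map of $X$ in $C^r$, uniformly for bounded $k\varepsilon$. Thus (P1) applies to $\mathcal P^{\lfloor1/\varepsilon\rfloor}$. It gives a manifold $e(M)$ with the required position and basin.

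The set $\mathcal P(e(M))$ is invariant under the same iterate and lies in the same neighborhood. By maximality it is contained in $e(M)$, and hence equals it. Condition (i) holds with $N=\lfloor1/(\rho\varepsilon)\rfloor$. ∎

## V. The effect of initial perceptions

We now prove Theorem 1. Since $\Delta=0$, the function $A$ is constant. With $p=\hat p(x)$, the standard model is Eq. (5) with $Q=\kappa(x-\mu)$, $\Gamma=0$ and $g_i=0$. In particular, $B=0$.

The region $\mathcal D$ is $\{0<K+W<H_*\}$, where $H_*=W(\sigma^{-1}(\alpha_*))$. Fix a target and a compact set $\mathcal K\subset\mathcal D$. The cycle whose peak is $\varphi(\xi)$ has energy $h(\xi)=K(\hat p(\varphi(\xi)))$. Choose $I\subset(0,H_*)$ so that its interior contains $h(M)$ and the energies of all points of $\mathcal K$.

### A. Widely separated perceptions

Put $\theta_j=\Theta_j+y_j/a$, with the $y_j$ in a fixed compact box. Then, with all derivatives,

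$$
H-c(\theta_j)=H-y_j-a\Theta_j+O(e^{-\Theta_j}).
$$

If the $\Theta_j$ are large and far apart, the arguments of $\Phi_i$ in Eq. (12) that belong to different $j$ lie in disjoint intervals. Given arbitrary smooth functions $\Phi_{ij}$, we may therefore set $\Phi_i(\zeta)=\Phi_{ij}(\zeta+a\Theta_j)$ on the $j$th interval.

The $j$th integral then contributes $\Phi_{ij}(H-y_j)-\Phi_{ij}(H)+O(e^{-\Theta_j})$ to $y_i'=a\theta_i'$. Functions of $H$ alone can be absorbed in $\nu_i$. By Proposition 3, averaged fields approximate every system

$$
y_i'=\nu_i(H)+b_iy_i+\sum_j\Phi_{ij}(H-y_j),\qquad H'=\sum_j\Phi_{jj}(H-y_j). \tag{14}
$$

### B. Building the target

By Whitney's theorem, there is an embedding $\iota:M\to\mathbb R^d$ whose first coordinate is $h$. Choose $\Omega$ so that its first coordinate ranges inside the interior of $I$. Approximate $\tilde V$ in $C^{r+1}(\Omega)$ by a polynomial field.

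Powers of linear forms span the polynomials. The components of this field can thus be written as $\sum_k\psi_{lk}(\ell_k(y))$, with finitely many linear forms $\ell_k$ and univariate polynomials $\psi_{lk}$.

Use $d$ classes with coordinates $y_l$, and one further class with coordinate $v_k$ for each linear form. Consider

$$
y_l'=\rho\sum_k\psi_{lk}(H-v_k),\qquad v_k'=H-\ell_k(y)-v_k,\qquad H'=y_1-H. \tag{15}
$$

This system has the form (14). Take $\Phi_{11}(\zeta)=-\zeta$ and all other diagonal functions zero. The resulting term $y_1-H$ in the equation for $y_1$ is cancelled by $\nu_1=H$ and $b_1=-1$. The term $-\ell_k(y)$ is a linear combination of $H$ and the quantities $H-y_l$.

At $\rho=0$, the variables $(v,H)$ obey a linear system whose eigenvalues all equal $-1$. They converge to $H=y_1$ and $H-v_k=\ell_k(y)$. The reduced field is therefore our polynomial field.

Fix $\xi_0\in M$. The orbits that start at $y=\iota(\xi_0)$ and $v=0$, with $H$ the energy of a point of $\mathcal K$, are bounded and keep $H$ in the interior of $I$. Choose the box to contain them in its interior. Apply Lemma 4 with these initial points as the preassigned set. Since the basin for $Y_\rho$ is open, its proof also covers a small compact neighborhood of that set, chosen once $\rho$ is fixed.

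We obtain an attractor of Eq. (5) that satisfies (i). The energy at $e(\xi)$ is arbitrarily close to $h(\xi)$. As $\eta$ and then $\varepsilon$ tend to zero, each cycle approaches the homogeneous cycle of the same energy. This gives (ii).

Finally, start the majority at any point of $\mathcal K$, and give the other classes the offsets that correspond to $y=\iota(\xi_0)$ and $v=0$. For small $\eta$ and $\varepsilon$, the solution reaches the section in the neighborhood just described. It therefore converges to the attractor.

### C. One rule for all individuals and all targets

For a given target, $r$, $\delta$ and $\mathcal K$, let $\mathcal O\subset\mathcal X$ be the set of $g$ with the following property. Some population that uses $f_g$ and has $w_0>1-\delta$ realizes the target with accuracy $(r,\delta)$, and for some fixed initial offsets all majority states in $\mathcal K$ lie in the basin. By (P1), $\mathcal O$ is open. We show that it is dense.

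Functions that vanish near $\alpha=1$ are dense in $\mathcal X$. Indeed, the error made by cutting off within distance $s$ of that edge tends to zero with $s$ in every $C^r$ norm, because the function is flat there. Let $g^0$ be a function that vanishes near $\alpha=1$.

In the construction above, for small $\eta$ and $\varepsilon$, the majority stays below $\alpha_*$. Each $z_j$ stays within a distance $L_0$ of $\Theta_j$, where $L_0$ depends on the box but not on the $\Theta_j$. Choose the $\Theta_j$ so large and so far apart that the intervals

$$
[\Theta_j-L_0-2,\ \Theta_j+L_0+2]
$$

are disjoint and lie above both $\sigma^{-1}(\alpha_*)$ and the support of $g^0$. Let $\chi_j$ be a smooth cutoff supported in the $j$th interval and equal to one within distance $L_0+1$ of $\Theta_j$. With $z=\sigma^{-1}(\alpha)$, define

$$
g(x,\alpha)=g^0(x,\alpha)+\frac{\varepsilon}{\kappa}\sum_j\chi_j(z)\,g_j\big(\hat p(x),z\big). \tag{16}
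$$

The added term has compact support in $(\mu,1)\times(\alpha_*,1)$, so $g\in\mathcal X$. If everyone uses $f_g$, then Eq. (1) coincides with Eq. (5) on a neighborhood of all the orbits used above. Hence $g\in\mathcal O$. Since $\varepsilon$ is chosen last, $g$ can be made arbitrarily close to $g^0$.

There are countably many closed smooth manifolds up to diffeomorphism, and on each the space of pairs $(V,\varphi)$ is separable. Intersect the sets $\mathcal O$ over a countable dense family of targets, all $r$, all $\delta=1/k$ and a compact exhaustion of $\mathcal D$. The intersection is residual, and it is dense by Baire's theorem.

An $(r,\delta/2)$-realization of a sufficiently close target is an $(r,\delta)$-realization of the given one, and basins are open. This proves Theorem 1. ∎

## VI. The effect of heterogeneous $\alpha$-functions

### A. Games that cannot sustain oscillations

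We prove Theorem 2(a). Suppose that an admissible population has an interior attractor without fixed points. At a point of the attractor where $x$ takes its maximum $x_+$, we have $\dot x=0$ and $\ddot x\le0$.

Every $q_i(x_+)$ is nonnegative, since otherwise $z_i$ would decrease at a uniform rate on a compact invariant set. They are not all zero, since the point is not fixed. Hence $\dot{\bar\alpha}>0$ there. The identity

$$
\ddot x=-x(1-x)(h_2-h_1)\,\dot{\bar\alpha},
$$

valid where $\dot x=0$, gives $h_2(x_+)\ge h_1(x_+)$.

We also have $(1-\bar\alpha)h_1+\bar\alpha h_2=0$ at this point. If $h_1(x_+)=h_2(x_+)$, both vanish. The level $x=x_+$ is then invariant and some $z_i$ grows linearly, which is impossible. Thus $x_+\in J$. The same argument applies to the minimum, so the whole attractor lies over $J$.

In the coordinates $(\hat p,z_0,\dots,z_n)$, Eq. (2) shows that the divergence of the vector field is $mA'$. If $\Delta\le0$, the flow does not decrease volume. But it eventually maps a compact neighborhood of the attractor into the interior of that neighborhood, which strictly decreases volume. Hence $\Delta>0$. ∎

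### B. Nearly identical individuals

We prove Theorem 2(b). Put $\varepsilon=\kappa^{-1/2}$ and $p=\hat p(x)/\varepsilon$, and use $t/\varepsilon$ as time. For $g_0=0$ and $g_1,\dots,g_n\in\mathcal C$, set

$$
q_i(x)=x-\mu+\varepsilon^2\,[g_i(p)-\bar g(p)],\qquad \bar g=\sum_iw_ig_i. \tag{17}
$$

The correction is supported within $O(\varepsilon)$ of $\mu$ and is extended by zero. If the $g_i$ and the class sizes are fixed before $\varepsilon$, these functions have the three properties displayed in the theorem. They are increasing for small $\varepsilon$.

Equation (1) becomes Eq. (5), with

$$
Q=\frac{x-\mu}{\varepsilon}-\varepsilon\bar g,\qquad \Gamma=\frac{a-A(x)}{\varepsilon}.
$$

For bounded $p$, both extend smoothly to $\varepsilon=0$. There $Q=m(\mu)p$ and $\Gamma=-A'(\mu)m(\mu)p$. Since $\Delta>0$, we have $B'>0$.

*Small offsets.* Put $\theta_j=\Theta_jy_j$, with the $y_j$ in a compact box of the positive orthant. Since $e^{c(\theta)}=\theta+O(\theta^2)$ is analytic at zero,

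$$
e^{c(\theta_j)-H}/\Theta_j=y_je^{-H}+O(\Theta_j)
$$

with all derivatives. Take the $\Theta_j$ small and of widely different magnitudes. The arguments of $\Phi_i$ that belong to different $j$ again lie in disjoint intervals.

Given smooth functions $\Psi_{ij}$ and $\Lambda_{ij}$ on $(0,\infty)$ with $\Psi_{ij}'(s)=s\Lambda_{ij}'(s)$, set

$$
\Phi_i(\zeta)=(\Theta_i/\Theta_j)\,\Lambda_{ij}(e^{-\zeta}/\Theta_j)
$$

on the $j$th interval. The $j$th integral in Eq. (12) then contributes $e^H[\Psi_{ij}(y_je^{-H})-\Psi_{ij}(e^{-H})]+O(\Theta_j)$ to $y_i'=\theta_i'/\Theta_i$. By Proposition 3 with $b_i=0$, averaged fields with $g_i\in\mathcal C$ approximate every system

$$
y_i'=\nu_i(H)+e^H\sum_j\Psi_{ij}(y_je^{-H}),\qquad H'=\sum_j\Lambda_{jj}(y_je^{-H})-B(H). \tag{18}
$$

*Building the target.* Let $h=W\circ\sigma^{-1}\circ\varphi$, and choose $I$ with $h(M)$ in its interior. Fix $0<\lambda_0<\min_IB'$. The function $\Xi(H)=\exp(H-B(H)/\lambda_0)$ has negative derivative on $I$. Embed $M$ in $(0,\infty)^d$ with first coordinate $\Xi\circ h$. Choose $\Omega\subset(0,\infty)^d$ so that its first coordinate ranges inside the interior of $\Xi(I)$.

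Regard $e^{-H}\tilde V_l(y)$ as a function of the $d+1$ variables $e^{-H}(1,y_1,\dots,y_d)$, and approximate it by a polynomial. Powers of linear forms with positive coefficients span the polynomials, because such forms fill an open set. We obtain affine functions $\ell_1,\ell_2,\dots$ with positive coefficients, finitely many in number, and polynomials $\psi_{lk}$ such that

$$
e^H\sum_{k\ge1}\psi_{lk}\big(\ell_k(y)e^{-H}\big)
$$

is as close to $\tilde V_l(y)$ as we wish in $C^{r+1}(\Omega\times I)$.

Put $\ell_0(y)=y_1$ and $\lambda_k=\lambda$ for $k\ge1$, and consider

$$
\begin{aligned}
y_l'&=\rho\,e^H\sum_{k\ge1}\psi_{lk}(v_ke^{-H}),\\
v_k'&=\lambda_k[\ell_k(y)-v_k]\qquad(k\ge0),\\
H'&=\sum_{k\ge0}\lambda_k(H-\log v_k)-B(H).
\end{aligned} \tag{19}
$$

This system has the form (18). The diagonal functions vanish for the $y_l$. For $v_k$ they are $\Psi(s)=-\lambda_ks$ and $\Lambda(s)=-\lambda_k\log s$.

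At $\rho=0$ and small $\lambda>0$, the implicit function theorem gives a graph of fixed points $v_k=\ell_k(y)$, $H=H_\lambda(y)$. As $\lambda\to0$, $H_\lambda$ tends to $\Xi^{-1}(y_1)$ with all derivatives. The linearization in $(v,H)$ is triangular. Its eigenvalues are $-\lambda_k$ and $\sum_k\lambda_k-B'(H)$, all negative for small $\lambda$. The reduced field is close to $\tilde V$.

Fix $\lambda$, then $\rho$, then the $\Theta_j$, and then the $g_i$ and $\eta$. Lemma 4 gives (i) for all small $\varepsilon$, that is, for all large $\kappa$.

The offsets on the attractor are as small as we wish, which gives the bound on differences of perception. The energy at $e(\xi)$ is close to $h(\xi)$. The largest perception on the homogeneous cycle of energy $h(\xi)$ is $\varphi(\xi)$, so (ii) holds for $\bar\alpha$. ∎

### C. The critical amount of diversity

We prove Theorem 2(c), taking $c_0\le1$. Write $\tilde x=x-\mu$ and $\tilde\alpha=\bar\alpha-a$, and define

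$$
\mathcal E=\kappa\int_\mu^x\frac{s-\mu}{m(s)}\,ds+\sum_iw_iW(z_i)-\min_s\sum_iw_iW(z_i+s)\ \ge0 .
$$

The minimizer $s^*$ depends smoothly on $z$ and satisfies $\sum_iw_i\sigma(z_i+s^*)=a$. The derivatives $\partial\mathcal E/\partial z_i=w_i[\sigma(z_i)-\sigma(z_i+s^*)]$ therefore share one sign and sum to $\tilde\alpha$.

We have $A'\le-c_1<0$ on $[0,1]$ and $|q_i-\tilde x|\le c_0\kappa^{-1/2}|\tilde x|$. Hence

$$
\dot{\mathcal E}=\kappa\tilde x\,[A(x)-a]+\kappa\sum_i\frac{\partial\mathcal E}{\partial z_i}(q_i-\tilde x)
\le-c_1\kappa\tilde x^2+c_0\sqrt\kappa\,|\tilde x\tilde\alpha| .
$$

The functions $m$ and $A$ are Lipschitz, $|\tilde\alpha|\le1$, and $|\dot{\bar\alpha}|\le\kappa|\tilde x|/2$. For $\kappa\ge1$ it follows that

$$
\frac{d}{dt}(\tilde x\tilde\alpha)=m(x)[A(x)-a-\tilde\alpha]\tilde\alpha+\tilde x\,\dot{\bar\alpha}
\le-\tfrac12m(\mu)\tilde\alpha^2+c_2\kappa\tilde x^2,
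$$

where $c_2$ depends only on the payoffs and $\mu$. With $c_3=c_1/(2c_2)$,

$$
\frac{d}{dt}(\mathcal E+c_3\tilde x\tilde\alpha)\le-\tfrac12c_1\kappa\tilde x^2-\tfrac12c_3m(\mu)\tilde\alpha^2+c_0\sqrt\kappa\,|\tilde x\tilde\alpha| .
$$

The right side is negative definite if $c_0^2<c_1c_3m(\mu)$. The function being differentiated is bounded below, so $\tilde x^2+\tilde\alpha^2$ is integrable in time. It has bounded derivative and therefore tends to zero. ∎

## VII. Discussion

The simulations of Ref. [1] indicated that the average state of a drunk game need not determine its future. Theorem 1 shows how complete this failure can be. In the games it describes, every homogeneous state in $\mathcal D$ is arbitrarily close, in total variation, to states that lead to limit cycles of any height in $(\mu,x_*)$, up to a small error, and to others that lead to chaos of arbitrarily high dimension. One mean-field prediction survives on all these attractors. Since $z_0$ is bounded and $\dot z_0=\kappa(x-\mu)$, the time average of cooperation is $\mu$.

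Our proof uses $\Delta=0$ to realize all targets at once, but each separate realization is robust by (P1). Any finite list of targets is therefore realized by one polynomial $\alpha$-function, for an open set of payoffs. Equation (1) also describes a population whose payoffs depend on the mean state of several environmental patches, so both theorems apply to that version of the feedback model of Ref. [2].

The results are qualitative. We give no useful bounds on the number of classes, the size of the basins or the slowdown $N$, and genericity is meant in the sense of Baire category. In Theorem 2(b) the mean perception oscillates with amplitude of order one, while cooperation oscillates with amplitude of order $\kappa^{-1/2}$. We do not know whether a single polynomial $\alpha$-function can realize all targets, or whether universality persists under pairwise payoff comparison.
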